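\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\img}{\mathbf i}
\newcommand{\txt}{\mathbf t}
\newcommand{\sep}{\operatorname{sep}}
\newcommand{\price}{\operatorname{price}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}

\title{A Depth Law for Binding in Every Dual Encoder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Dual encoders often fail to tell ``a red car and a blue dog'' from its attribute swap.
The known limits on such \emph{binding} each assume something about the encoder: its
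code, its training, or its smoothness. We prove limits for all encoders, by allowing a
caption to describe only part of a scene. The controlling quantity is the number $n$ of
bits that the caption binds into one connected phrase; at nesting depth $D$ and
branching factor $b$, $n=\Theta(b^D)$. \emph{Depth}: on an explicit swap benchmark with
$O(b^D)$ objects per scene, a degree-$d$ rational readout of $N$-dimensional inner
products explains at most an $O(d\,b^{-D/2}\log N)$ share of the answer. No margin or
precision is assumed, and the bound is tight up to $\sqrt{\log N}$ for $N\ge n^2$.
Consequently, at noise level $1/\mathrm{poly}(n)$, every dual encoder \emph{of any
dimension} has accuracy at most $\frac12+n^{-1/4+o(1)}$. \emph{Objective}: at every
temperature, the contrastive loss on swap negatives is at least $(1-3N2^{-n/2})$ times
that of guessing. \emph{Architecture}: late interaction with a bounded number of image
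vectors, at polynomial dimension and precision, needs $n^{1/2-o(1)}$ text vectors, and
$O(\sqrt n)$ suffice. The depth law comes from a new bound on the correlation of the
Walsh--Hadamard matrix with entrywise ratios of low-rank matrices. Its proof uses a
recent theorem on planar tensor prices, which we quote.
\end{abstract}

\section{Introduction}

A dual encoder such as CLIP \cite{clip} embeds an image and a caption separately and
compares them by an inner product. Benchmarks that exchange two attributes within a
caption \cite{aro,sugarcrepe} show that these models are poor at tracking which
attribute belongs to which object. Could a larger or better trained dual encoder always
repair this?

Kang et al.~\cite{kang} posed the question for \emph{ideal} encoders, which may place
their vectors arbitrarily. Lo \cite{lo} showed that his version of their axioms can be
satisfied, and proved three limits under added hypotheses. One is a depth ceiling:
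recursive role-binding codes have swap margin $2b^{-D}$, and so resolve nesting only to
depth about $\log N/(2\log b)$. He notes that an arbitrary encoder evades this by
memorizing captions, and leaves a version for general encoders open.

Memorization is cheap in that setting because a caption lists its scene \emph{exactly}.
The two encoders need only agree on a name for the scene. Ordinary captions mention a
small part of a scene, and the image must be embedded before anyone knows which part.
We make this one change to the task. With it, limits appear that hold for every
encoder, on average over an explicit benchmark. They depend on the \emph{load} $n$, the
number of bits in the largest connected phrase of the caption.

\begin{itemize}
\item \textbf{A two-sided depth law} (\S\ref{sec:depth}). At polynomial dimension, the
best degree-$d$ readout explains a share $\min\{1,d/\sqrt n\}$ of the answer, up to
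logarithmic factors. This is the main theorem. It forces accuracy to chance in every
dimension, and it puts the resolvable depth at $\Theta(\log\log N/\log b)$.
\item \textbf{A limit on what hard negatives can buy} (\S\ref{sec:objective}). Even if
every training negative is a swap, the loss stays near that of guessing until $N$ is of
order $2^{n/2}$.
\item \textbf{The price of late interaction} (\S\ref{sec:late}). Multi-vector scoring
does escape, but only with polynomially many vectors. With two image vectors the
threshold is $n^{1/2+o(1)}$ text vectors.
\end{itemize}

The closest technical result is Wunderlich's lower bound for randomized PP protocols
\cite{wun}, which concerns integer matrices of bounded height at error $1/3$. We build
on his argument. Our bound has no dependence on the size of the entries, is nearly tight
at every correlation level, and implies his with polynomially small advantage in place
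of a constant. Like his, it uses the planar prices of \cite{openai}, stated here as
Theorem~\ref{thm:price}. The appendices contain the proofs.

\section{Setup}\label{sec:setup}

A \emph{scene} is a finite set of objects, each with a noun and an attribute, together
with directed relations $r_1,\dots,r_b$ between objects. A \emph{phrase} is a rooted
ordered tree with at most $b$ children per node. Each node carries an attribute, and the
root also carries a noun. The phrase is \emph{true} of a scene if its nodes can be
mapped to objects bearing these labels so that $r_j$ holds from each node to its $j$th
child. A \emph{caption} is a conjunction of phrases.

Fix a tree shape $\cT$ with at least two nodes. Fix $2^\kappa\ge2$ attributes for its
non-root nodes, and identify them with $\F_2^\kappa$. The \emph{load} is
\[
n=\kappa\,(|\cT|-1).
\]
For the full $b$-ary tree of depth $D$, with $b\ge2$, we have
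$\kappa b^D\le n\le2\kappa b^D$. A labelling $y\in\F_2^n$ of the non-root nodes is a
relative clause $\varphi_y$, such as ``is beside a striped thing that is under a wooden
thing.'' It gives two captions with the same words:
\begin{align*}
c_y^+&=\text{``a red car that $\varphi_y$ and a blue dog that $\varphi_y$,''}\\
c_y^-&=\text{``a blue car that $\varphi_y$ and a red dog that $\varphi_y$.''}
\end{align*}
Write $H(x,y)=H_n(x,y)=(-1)^{x\cdot y}$ for the Walsh--Hadamard matrix.

\begin{lemma}[The benchmark; Appendix~\ref{app:bench}]\label{lem:bench}
There are scenes $s_x$, $x\in\F_2^n$, with at most $2^{\kappa+b}|\cT|$ objects each,
such that exactly one of $c_y^+,c_y^-$ is true of $s_x$. It is $c_y^+$ if and only if
$H(x,y)=1$.
\end{lemma}

A \emph{test} is a uniformly random pair $(x,y)$, and $I_x$ is an image of $s_x$. A
\emph{dual encoder} is any pair of maps $\img,\txt$ from images and captions to unit
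vectors in $\R^N$. Its \emph{score gap}, \emph{binding margin} and \emph{swap
separation} are
\[
G(x,y)=\ip{\img(I_x)}{\txt(c_y^+)-\txt(c_y^-)},\qquad M=HG,\qquad
\sep(y)=\norm{\txt(c_y^+)-\txt(c_y^-)}.
\]
The test is answered correctly when $M>0$. Products and quotients of matrices indexed by
tests are entrywise. Logarithms are binary, except $\ln$. The letters $c,C$ denote
positive absolute constants.

\section{The depth law for arbitrary encoders}\label{sec:depth}

We let the model process its scores before answering. Let $S_1,\dots,S_k$ be inner
products, each between a vector depending on the image and a vector depending on the
caption pair, with dimensions summing to at most $N$. A \emph{readout of degree
$d\ge1$} is a function
\[
f=\frac{p(S_1,\dots,S_k)}{q(S_1,\dots,S_k)},
\]
where $p,q$ are real polynomials of total degree at most $d$ and the denominator is
nonzero on every test. Norms and coefficients are unrestricted. The share of the answer
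that $f$ \emph{explains} is
\[
\rho^2(f)=1-\min_{\lambda\in\R}\E(H-\lambda f)^2=\frac{(\E[Hf])^2}{\E[f^2]},
\]
with $\rho^2(0)=0$. Let $\rho_*^2(N,d)$ be the supremum over all embeddings and
readouts.

\begin{theorem}[Depth law; Appendix~\ref{app:law}]\label{thm:law}
For every shape, every $N$ and every $d$,
\[
\rho_*^2(N,d)\;\le\;C\,\frac{d\,\log(N+1)}{\sqrt n}.
\]
If $n\ge2$ and $N\ge n^2$, then also
\[
\rho_*^2(N,d)\;\ge\;\frac1{12}\min\Bigl\{1,\ \frac{d\,\sqrt{\log N}}{\sqrt n}\Bigr\}.
\]
\end{theorem}

For full trees, then, each level of nesting costs the best possible encoder a factor
$\sqrt b$, up to the logarithms. The upper bound is a statement about matrices.

\begin{theorem}[Ratios of low-rank matrices; Appendix~\ref{app:law}]\label{thm:ratio}
Let $P,Q$ be real $2^n\times2^n$ matrices of rank at most $R$, where $Q$ has no zero
entry. Then
\[
\rho^2(P/Q)\;\le\;2^{227}\,\frac{\log(2R)}{\sqrt n}.
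\]
\end{theorem}

When $Q$ is constant, orthogonality of the rows of $H$ gives the much smaller bound
$R2^{-n}$. Division is the difficulty. It lets a readout discard the large scores and
magnify the small ones, and $P/Q$ generally has full rank. We pass to $t$ independent
tests and cap how often each test may recur. On the capped sequences, the product of the
$t$ reciprocals is \emph{exactly} a polynomial of total degree $O(t)$ in the
denominators, whatever their size (Lemma~\ref{lem:divide}). Planar prices then absorb
the cost of the cap.

The sign function has rational approximations of logarithmic degree, so the law also
controls accuracy.

\begin{theorem}[Chance in every dimension; Appendix~\ref{app:acc}]\label{thm:chance}
For every dual encoder, of any dimension, and every $0<\nu\le1$,
\[
\Pr\bigl[M>\nu\cdot\sep\bigr]\;\le\;
\frac12+C\,\frac{\sqrt{\log(2n)}\,\log(2n/\nu)}{n^{1/4}}.
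\]
The same bound holds for the accuracy when independent $\mathcal N(0,\nu^2)$ noise is
added to each coordinate of the image embedding and ties are broken at random.
\end{theorem}

The bound tends to $\frac12$ even for noise as small as $2^{-n^{1/5}}$. If no errors are
allowed, a classical argument gives a limit without any noise.

\begin{proposition}[Error-free binding; Appendix~\ref{app:bench}]\label{prop:exact}
A dual encoder that answers every test correctly has $N\ge2^{n/2}$. Conversely,
dimension $2^{n+2}$ suffices, with $M=2^{-n/2}\sep$ on every test.
\end{proposition}

For instance, take $16$ attributes and $b=D=2$. The clause has six adjectives, the
scenes have $200$ objects, and error-free binding needs $N\ge4096$.

\begin{corollary}[Resolvable depth]
Fix $b\ge2$ and $\kappa$, and use full $b$-ary trees. The largest depth at which some
$N$-dimensional dual encoder makes no errors is
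\[
\log_b\log N+O(1).
\]
The largest depth at which one has $M>\sep/\sqrt N$ on two thirds of the tests lies
between $\log_b\log N-O(1)$ and $(4+o(1))\log_b\log N$.
\end{corollary}

\begin{proof}
We have $n=\Theta(b^D)$. Proposition~\ref{prop:exact} gives the first claim and the
lower bound in the second. Theorem~\ref{thm:chance} at $\nu=N^{-1/2}$ gives
$n\le(\log N)^{4+o(1)}$.
\end{proof}

\section{What swap negatives can buy}\label{sec:objective}

Lo's throttle theorems \cite{lo} bound the reward for binding by the rate at which swaps
occur as negatives. This suggests raising the rate. Suppose it is raised to one, so that
the logistic contrastive loss at inverse temperature $\lambda$ is
$L=\E\ln(1+e^{-\lambda M})$. Guessing has loss $\ln2$.

\begin{theorem}[Loss floor; Appendix~\ref{app:loss}]\label{thm:loss}
For every $N$-dimensional dual encoder and every $\lambda$,
\[
L\;\ge\;\bigl(1-3N\,2^{-n/2}\bigr)\ln2 .
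\]
\end{theorem}

The proof is elementary and does not use planar prices. With $16$ attributes, $b=2$,
$D=3$ and $N=1024$, no encoder improves on guessing by more than $10^{-5}$ nats. The
threshold $2^{n/2}$ has the right order. Amano showed that $H_n$ has sign-rank
$O(2^{n/2})$ (see \cite[\S7]{wun}), and an error-free encoder has $L\to0$ as
$\lambda\to\infty$.

\section{The late-interaction frontier}\label{sec:late}

The tests are easy for a scorer that sees the scene and the parse together: it evaluates
the phrase from the leaves up. An intermediate design is late interaction
\cite{colbert}. It uses $k$ unit text vectors and $J$ unit image vectors in $\R^N$, with
score
\[
S(I,c)=\frac1k\sum_{i=1}^k\max_{j\le J}\ip{\img_j(I)}{\txt_i(c)}.
\]
Its margin is the score of the true caption minus that of the swap.

\begin{theorem}[Number of vectors; Appendix~\ref{app:acc}]\label{thm:late}
If the margin is at least $\nu\in(0,1]$ on two thirds of the tests, then
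\[
kJ^2\;\ge\;\frac{c\,\sqrt n}{\log^4(2kJN/\nu)}.
\]
Conversely, $J=2$, $k=O(\sqrt n)$ and $N=n+3$ give margin $\Omega(n^{-2})$ on $99\%$ of
the tests.
\end{theorem}

Dimension enters the lower bound only through a logarithm, whereas the number of vectors
enters polynomially.

\section{Related work}

The ideal-encoder question is due to Kang et al.~\cite{kang}. The swap margin, the noise
floor and the depth question follow Lo \cite{lo}. Weller et al.~\cite{limit} and
Bangachev et al.~\cite{bbkp} study the dimension needed for top-$k$ retrieval. Jayaram
\cite{jayaram} and Agarwal et al.~\cite{andor} separate single-vector from multi-vector
models using pattern matrices, the latter exponentially. Those separations require
correctness on every pair. Proposition~\ref{prop:exact} is of the same kind and is a
direct application of Forster's theorem \cite{forster}. Such bounds leave room for
$99\%$ accuracy in small dimension.

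Strong average-case bounds imply matrix rigidity, and became available only recently.
Using the planar prices of \cite{openai}, Cao, Qi and Wang \cite{cqw}, and also Kominers
and Thaler (see \cite[\S1.1]{wun}), showed that $H_n$ differs in a constant fraction of
its entries from every matrix of rank $2^{O(\sqrt n)}$ with a small enough implied
constant. Labib \cite{labib} used the stability of these prices to bound approximate
stabilizer rank. Wunderlich \cite{wun} proved that an integer matrix without zeros, of
rank $r$ and height $U$, which has the sign of $H_n$ on two thirds of the entries,
satisfies $\log(2+r)\log(2+U)=\Omega(\sqrt n)$. Lemma~\ref{lem:sign} contains this
statement.

From \cite{wun} we take the multiplicity cap, its inclusion--exclusion expansion, and
the passage from diagonal operators to a swap. The central wire for sparse terms appears
in \cite{cqw,wun}, and signed translates are due to Alman and Williams \cite{aw}. The
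new step is Lemma~\ref{lem:divide}. It replaces a $2$-adic approximation of reciprocals,
which needs bounded height, by an exact identity. We also weight the caps and use second
moments, so that the ratio need not be bounded.

The rate in Theorem~\ref{thm:law} parallels Smolensky's bound for polynomials against
parity \cite{smolensky}, with log-rank in place of degree. Rational approximation of the
sign goes back to Newman \cite{newman}, and Paturi and Saks \cite{ps} used it against
threshold circuits. Kamath, Montasser and Srebro \cite{kms} prove dimension bounds for
the squared loss. Theorem~\ref{thm:loss} treats the logistic loss by means of the
leverage-score reweighting of Cohen et al.~\cite{cohen}.

\section{Discussion}

\paragraph{What the results support.} Whether binding can be learned by a dual encoder
depends on the load. Phrases of small load can be tabulated, so failures on them are
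matters of code and training, as \cite{lo} argues. Error-free binding is impossible once
$n>2\log N$. Once $n$ exceeds a fixed power of $\log(1/\nu)$, accuracy approaches
chance in every dimension. Neither limit can be moved by data or optimization.

\paragraph{Limitations.} The benchmark is synthetic, and the results do not explain
errors on two-object scenes. The constant in Theorem~\ref{thm:ratio} is far too large to
matter at deployed sizes; only Proposition~\ref{prop:exact} and Theorem~\ref{thm:loss}
give useful numbers there. Theorem~\ref{thm:ratio} and its consequences rely on a recent
preprint \cite{openai}, in the form stated in \cite[\S3]{wun}, which we do not reprove.

Two questions remain. We have not shown that the exponent $1/4$ in
Theorem~\ref{thm:chance} is optimal. We also could not remove the noise from that
theorem at the price of bounding $N$. Doing so is the average-case sign-rank problem
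raised in \cite[\S7]{wun}.

\appendix
\part*{Appendix}

\section{The benchmark}\label{app:bench}

\begin{proof}[Proof of Lemma~\ref{lem:bench}]
Write $x=(x_v)$ and $y=(y_v)$, with $x_v,y_v\in\F_2^\kappa$ for each non-root node $v$.
Let $b_v$ be the number of children of $v$. The scene $s_x$ is built as follows.
\begin{itemize}
\item At a non-root node $v$, put an object $(v,a,\beta)$ for each $a\in\F_2^\kappa$ and
$\beta\in\F_2^{b_v}$. Its noun is ``thing'' and its attribute is $a$. Define its
\emph{value} to be $x_v\cdot a+\sum_j\beta_j$.
\item At the root, put a car and a dog for each $\beta\in\F_2^{b_{\rm root}}$. If
$\sum_j\beta_j=0$, the car is red and the dog is blue. Otherwise the colours are
reversed.
\item From an object at $v$ with vector $\beta$, let $r_j$ lead to exactly those objects
at the $j$th child of $v$ whose value is $\beta_j$.
\end{itemize}
Each node holds at most $2^{\kappa+b}$ objects.

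For a non-root $v$, let $\sigma_v$ be the sum of $x_u\cdot y_u$ over the subtree at $v$.
We claim that exactly one object at $v$ satisfies the part of $\varphi_y$ rooted at $v$,
and that its value is $\sigma_v$. Such an object must have $a=y_v$. By induction, its
$j$th relation can be satisfied if and only if $\beta_j=\sigma_{v_j}$, where $v_j$ is
the $j$th child. This determines the object and gives the stated value.

In the same way, exactly one car and one dog satisfy $\varphi_y$, and both have
$\sum_j\beta_j=x\cdot y$. Their colours give the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
Forster's theorem \cite{forster} says that a real matrix with the strict signs of an
$m\times m$ sign matrix $A$ has rank at least $m/\norm A_{\rm op}$. Here $G$ has rank at
most $N$ and $\norm H_{\rm op}=2^{n/2}$.

For the converse, use one coordinate for each of the $2^{n+2}$ phrases made of a colour,
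a noun (car or dog) and a clause. Embed a caption as the normalized sum of the basis
vectors of its two phrases. Give the image the coordinate $2^{-(n+2)/2}$ on each true
phrase and its negative on each false one. Then $\sep=\sqrt2$ and $M=\sqrt2\,2^{-n/2}$.
\end{proof}

\section{Planar prices}\label{app:price}

A \emph{placed tensor} is a complex tensor with one finite-dimensional factor at each of
finitely many sites in the Euclidean plane. Factors at a common site are grouped by
tensor product. A \emph{wire} with $q$ labels is $\sum_{i=1}^qe_i\otimes e_i$, placed on
two sites.

Fix $0<w\le1$ and a rectangle of height $3$ and width $w$. An operator on two $\ell$-bit
registers is placed with its inputs at the upper corners and the corresponding outputs
directly below. The swap $Y_\ell:e_x\otimes e_y\mapsto e_y\otimes e_x$ is then a pair of
diagonal wires.

The following is the only external input to Theorem~\ref{thm:ratio}. It comes from
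\cite[Theorems 5.8 and 8.1]{openai}. We state it as in \cite[\S3, rules 1--3 and
Lemma~3.1]{wun}, taking the divisible error there to be zero.

\begin{theorem}[Planar prices; cited]\label{thm:price}
There is a function $\cP$ on placed tensors, with $\cP(0)=-\infty$, such that:
\begin{enumerate}
\item[(P1)] A wire with $q$ labels has value $\log q$ times its length, and
$\cP(T\otimes T')\le\cP(T)+\cP(T')$.
\item[(P2)] Linear maps applied at individual sites, including contractions, do not
increase $\cP$. Trivial factors and nonzero scalars do not change it.
\item[(P3)] For tensors $T_1,\dots,T_q$ of the same format, on sites whose convex hull
has semiperimeter $\Delta>0$, we have $\cP(\sum_iT_i)\le\max_i\cP(T_i)+\Delta\log q$.
\item[(P4)] If $X$ has entries in $2^{-6\ell}\mathbb Z$ and
$\norm{X-Y_\ell}_F\le\norm{Y_\ell}_F/64$, then $\cP(X)\ge2\ell\sqrt{9+w^2}-32$.
\end{enumerate}
\end{theorem}

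We first remove the restriction on denominators.

\begin{lemma}\label{lem:rational}
The conclusion of \textup{(P4)} holds for every rational $X$ with
$\norm{X-Y_\ell}_F\le\norm{Y_\ell}_F/128$.
\end{lemma}

\begin{proof}
Choose a positive integer $q$ with $qX$ integral. Choose a dyadic rational $\alpha$ so
close to $1/q$ that $X'=\alpha qX$ is within $\norm{Y_\ell}_F/64$ of $Y_\ell$. For large
$\ell'$, the entries of $X'\otimes Y_{\ell'}$ lie in $2^{-6(\ell+\ell')}\mathbb Z$. Its
relative distance from $Y_{\ell+\ell'}=Y_\ell\otimes Y_{\ell'}$ equals that of $X'$ from
$Y_\ell$. By (P1), (P2) and (P4),
\[
\cP(X)+2\ell'\sqrt{9+w^2}\;\ge\;\cP(X'\otimes Y_{\ell'})\;\ge\;
2(\ell+\ell')\sqrt{9+w^2}-32.\qedhere
\]
\end{proof}

Let $W$ be a real $2^\ell\times2^\ell$ matrix. Its \emph{signed translates} \cite{aw}
are
\[
W^{u,v}(x,y)=(-1)^{u\cdot y+v\cdot x+u\cdot v}\,W(x+u,y+v),\qquad u,v\in\F_2^\ell.
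\]
They satisfy $(H_\ell W^{u,v})(x,y)=(H_\ell W)(x+u,y+v)$. So every translate has the
same correlation $\mu=\E[H_\ell W]$ with $H_\ell$, and at each fixed entry
\begin{equation}\label{eq:translate}
\E_{u,v}W^{u,v}(x,y)=\mu H_\ell(x,y),\qquad \E_{u,v}W^{u,v}(x,y)^2=\E[W^2].
\end{equation}

Let $\mathsf C(W)$ be the diagonal operator $e_x\otimes e_y\mapsto W(x,y)\,e_x\otimes
e_y$. Cut the rectangle into three stacked rectangles of height $1$. Let $\price(W)$ be
the largest value of $\cP(\mathsf C(W))$ over these three placements.

\begin{lemma}[Correlation is expensive]\label{lem:lower}
If $W$ is rational and its squared correlation with $H_\ell$ is
$\rho^2=\mu^2/\E[W^2]>0$, then
\[
\price(W)\;\ge\;2\ell+\frac{\ell w^2}{11}-2\log\frac1{\rho^2}-45.
\]
\end{lemma}

\begin{proof}
Put $q=\lceil2^{16}/\rho^2\rceil\le2^{17}/\rho^2$. Let $A_1,A_2,A_3$ be independent,
each the sum of $q$ independent uniform translates of $W$ divided by $q\mu$. By
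\eqref{eq:translate}, $\E A_i=H_\ell$, and every entry has second moment at most
$1+2^{-16}$. A translate of $W$ is obtained by permutations and signs at the four
corners. Hence (P2) and (P3) give $\price(A_i)\le\price(W)+2\log q$.

Let $\mathsf F=2^{-\ell/2}H_\ell$, an orthogonal operator. Using operator products, set
\[
U_i=(I\otimes\mathsf F)\,\mathsf C(A_i)\,(I\otimes\mathsf F)\quad(i=1,3),\qquad
U_2=(\mathsf F\otimes I)\,\mathsf C(A_2)\,(\mathsf F\otimes I),
\]
and $X=U_3U_2U_1$. The entries of $X$ are rational. The means of $U_1,U_2,U_3$ act on
basis labels by
\[
(x,y)\mapsto(x,x+y)\mapsto(y,x+y)\mapsto(y,x),
\]
so $\E X=Y_\ell$. Also $\E[U_i^{\mathsf T}U_i]\preceq(1+2^{-16})I$. By independence,
\[
\E\norm{X-Y_\ell}_F^2\le\bigl((1+2^{-16})^3-1\bigr)\norm{Y_\ell}_F^2
\le2^{-14}\norm{Y_\ell}_F^2.
\]
Fix an outcome that meets this bound. The maps $\mathsf F$ act at single sites, and
composition is contraction at the shared corners of the stacked rectangles. By (P1),
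(P2) and Lemma~\ref{lem:rational},
\[
3\bigl(\price(W)+2\log q\bigr)\;\ge\;\cP(X)\;\ge\;2\ell\sqrt{9+w^2}-32
\;\ge\;6\ell+\tfrac27\ell w^2-32.
\]
Divide by three and use $\log q\le17+\log(1/\rho^2)$.
\end{proof}

\section{Proof of the depth law}\label{app:law}

We first treat constant correlation.

\begin{proposition}\label{prop:constant}
Let $g=P/Q$, where $P,Q$ are rational $2^n\times2^n$ matrices of rank at most $R$ and
$Q$ has no zero entry. If $\E[Hg]=1$ and $\E[g^2]\le2$, then
$\log(2R)\ge2^{-225}\sqrt n$.
\end{proposition}

The claim is trivial for $n<55$. Assume $n\ge55$, and put
\[
w=\sqrt{55/n},\qquad K=2^{220},\qquad \Omega=\F_2^n\times\F_2^n,\qquad m=|\Omega|=4^n.
\]
We call the elements of $\Omega$ \emph{letters}. A word $z=(z_1,\dots,z_t)\in\Omega^t$
indexes an entry of a $2^{nt}\times2^{nt}$ matrix, and $H_{nt}(z)=\prod_iH(z_i)$.
Throughout the proof, $t\to\infty$ with $n$ and $g$ fixed.

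\subsection{The cap}

Give each letter $a$ a weight and a cap,
\[
\pi(a)=\frac{1+|g(a)|}m,\qquad h_a=\lceil Kt\,\pi(a)\rceil,\qquad h=\sum_ah_a.
\]
Since $\E|g|\le\sqrt2$, we have $t\le h\le3Kt$ for $t\ge m$. For $I\subseteq[t]$, let
$\chi_I(z)$ be $1$ if every letter $a$ occurs at most $h_a$ times in the positions $I$,
and $0$ otherwise. Define
\[
W(z)=\chi_{[t]}(z)\prod_{i=1}^tg(z_i),\qquad
\gamma_I=\sum_{I'\subseteq I}(-1)^{|I\setminus I'|}\chi_{I'}.
\]
M\"obius inversion gives $\chi_{[t]}=\sum_I\gamma_I$. The function $\gamma_I$ depends
only on the subword $z_I$. Moreover $\gamma_\emptyset=1$ and $|\gamma_I|\le2^{|I|}$. The
next lemma is a weighted form of \cite[Lemma~4.1]{wun}.

\begin{lemma}[The cap keeps the correlation]\label{lem:cap}
If $|I|=j$, then $\gamma_I$ is nonzero on at most $2^m(m/K)^j$ subwords $z_I$. Also
$\E[H_{nt}W]=1+o(1)$ and $\E[W^2]\le2^t$.
\end{lemma}

\begin{proof}
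The first claim is clear for $j=0$, so let $j\ge1$. Suppose that some letter $a$ occurs
in $z_I$ at least once and at most $h_a$ times. Adding or removing one fixed position of
$a$ does not change $\chi_{I'}$ for any $I'\subseteq I$. The terms of $\gamma_I(z)$ then
cancel in pairs.

So if $\gamma_I(z)\ne0$, the set $B$ of letters in $z_I$ satisfies
$j>\sum_{a\in B}h_a\ge Kt\,\pi(B)$. In particular $j>Kt/m$. Summing over the at most
$2^m$ possible sets $B$ gives
\begin{equation}\label{eq:weight}
\sum_{z_I:\,\gamma_I\ne0}\ \prod_{i\in I}\pi(z_i)\;\le\;2^m\Bigl(\frac j{Kt}\Bigr)^j.
\end{equation}
The first claim follows from $\pi\ge1/m$ and $j\le t$.

Now expand $\chi_{[t]}=\sum_I\gamma_I$ in $\E[H_{nt}W]$. In the term for $I$, each
position outside $I$ contributes the factor $\E[Hg]=1$. By \eqref{eq:weight} and
$\pi\ge|g|/m$,
\[
\bigl|\E[H_{nt}W]-1\bigr|
\le\sum_{Kt/m<j\le t}\binom tj2^j\,2^m\Bigl(\frac j{Kt}\Bigr)^j
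\le2^m\sum_{j>Kt/m}\Bigl(\frac{2e}K\Bigr)^j=o(1).
\]
Finally, $\E[W^2]\le(\E[g^2])^t\le2^t$.
\end{proof}

\subsection{Exact division}

\begin{lemma}[Division under the cap]\label{lem:divide}
There is a matrix $V$ of rank at most $(2R)^h$ with $W=\chi_{[t]}V$.
\end{lemma}

\begin{proof}
Consider the polynomial
\[
\Pi(s)=\prod_{a\in\Omega}\bigl(1+sQ(a)\bigr)^{h_a}=\sum_{k=0}^h\Pi_ks^k.
\]
It does not depend on the word, and $\Pi_h=\prod_aQ(a)^{h_a}\ne0$. Let $z$ be a word in
which each letter $a$ occurs $n_a\le h_a$ times. Then
\[
\frac{\Pi(s)}{\prod_{i=1}^t(1+sQ(z_i))}=\prod_a\bigl(1+sQ(a)\bigr)^{h_a-n_a}.
\]
The right side is a polynomial of degree $h-t$, with leading coefficient
$\Pi_h/\prod_iQ(z_i)$. Expand the left side as a formal power series in $s$ and compare
coefficients of $s^{h-t}$. This gives
\[
\prod_{i=1}^t\frac1{Q(z_i)}=\frac1{\Pi_h}
\sum_{\substack{e\in\mathbb Z_{\ge0}^t\\|e|\le h-t}}
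(-1)^{|e|}\,\Pi_{h-t-|e|}\prod_{i=1}^tQ(z_i)^{e_i},\qquad |e|=\sum_ie_i.
\]
For \emph{every} word $z$, define $V(z)$ to be the right side times $\prod_iP(z_i)$.
Then $W=\chi_{[t]}V$.

The sum has $\binom ht\le2^h$ terms. Each term of $V$ is a scalar times an entrywise
product of at most $h$ matrices of rank at most $R$. Rank is submultiplicative under
entrywise products, so each term has rank at most $R^h$.
\end{proof}

\subsection{The price of the capped power}

\begin{lemma}\label{lem:upper}
$\price(W)\le2nt+2t+m/2+3Ktw\log(2R)$.
\end{lemma}

\begin{proof}
We have $W=\sum_I\gamma_IV$. Fix one of the three rectangles and a nonzero term, with
$|I|=j$. On the vertical midline put auxiliary sites $o_+$ and $o_-$, at distance $1/4$
from the top and the bottom respectively. Use the following wires.
\begin{enumerate}
\item The left side carries the blocks $x_i$, $i\notin I$, and the right side carries
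the blocks $y_i$, $i\notin I$. The cost is $2n(t-j)$.
\item The segment $o_+o_-$ carries a subword $z_I$ on which $\gamma_I\ne0$. By
Lemma~\ref{lem:cap}, the cost is at most $\frac12(m+2nj-220j)$.
\item Each auxiliary site is joined to its two nearest corners, by a wire carrying $x_I$
on the left and one carrying $y_I$ on the right. These four wires cost
$4nj\sqrt{1/16+w^2/4}\le nj(1+2w^2)=nj+110j$.
\item The top side carries the index $\alpha$ of a shortest decomposition
$V(x,y)=\sum_\alpha u_\alpha(x)v_\alpha(y)$. By Lemma~\ref{lem:divide}, the cost is at
most $3Ktw\log(2R)$.
\end{enumerate}
At each auxiliary site, apply the linear functional that checks that its three labels
agree on $z_I$. At $o_+$, also multiply by $\gamma_I(z_I)$. Both left corners now hold
the same full $x$, and both right corners hold the same full $y$. At the upper corners,
discard $\alpha$ while multiplying by $u_\alpha(x)$ and $v_\alpha(y)$ respectively.

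The result is $\mathsf C(\gamma_IV)$. The terms $\pm110j$ in the costs cancel, so (P1)
and (P2) give
\[
\cP(\mathsf C(\gamma_IV))\le2nt+m/2+3Ktw\log(2R).
\]
By (P3), summing the at most $2^t$ terms adds at most $(1+w)t\le2t$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:constant}]
The matrix $W$ is rational. By Lemma~\ref{lem:cap}, its squared correlation with
$H_{nt}$ is at least $(1-o(1))2^{-t}$. Lemma~\ref{lem:lower} with $\ell=nt$ and
$\ell w^2=55t$ gives
\[
\price(W)\ge2nt+3t-O(1).
\]
Compare this with Lemma~\ref{lem:upper}, divide by $t$, and let $t\to\infty$. We get
$3Kw\log(2R)\ge1$. Since $3\sqrt{55}<2^5$, the proposition follows.
\end{proof}

\subsection{Every correlation level}

\begin{proof}[Proof of Theorem~\ref{thm:ratio}]
Put $f=P/Q$ and $\mu=\E[Hf]$. We may assume $\mu\ne0$. We may also assume that $P,Q$ are
rational, by approximating the factors in rank decompositions and using continuity of
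$\rho^2=\rho^2(f)$.

Let $k=\lceil1/\rho^2\rceil\le2/\rho^2$. Let $g$ be the sum of $k$ independent uniform
signed translates of $f$, divided by $k\mu$. Every outcome has $\E[Hg]=1$. By
\eqref{eq:translate}, the mean of $\E[g^2]$ is at most $1+1/(k\rho^2)\le2$. Fix an
outcome with $\E[g^2]\le2$.

Each translate is again a ratio of matrices of rank at most $R$. Over a common
denominator, $g$ is a ratio of matrices of rank at most $kR^k\le(2R)^k$.
Proposition~\ref{prop:constant} now gives
\[
2^{-225}\sqrt n\;\le\;1+k\log(2R)\;\le\;\frac{4\log(2R)}{\rho^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
\emph{Upper bound.} The matrices $S_i$ lie in the span of at most $N$ rank-one matrices.
Adjoin the all-ones matrix. A polynomial of degree at most $d$ in the $S_i$ is a linear
combination of at most $(N+1)^d$ entrywise products of these, each of rank at most one.
Apply Theorem~\ref{thm:ratio} with $R=(N+1)^d$.

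\emph{Lower bound.} Let $\beta=\min\{n,\lfloor\frac12\log N\rfloor\}\ge1$. As in the
constructions of \cite[\S2.3]{wun}, split the coordinates into $k=\lceil n/\beta\rceil$
blocks of size at most $\beta$. Let $T$ count the blocks on which $x,y$ have odd inner
product, so that $H=(-1)^T$. Encoding each block of $x$ by a basis vector makes $T$ an
inner product in dimension at most $k2^\beta\le n\sqrt N\le N$.

The variance of $T$ is at most $k/4$. So $T$ lies within $\sqrt k$ of its mean with
probability at least $3/4$, and that interval contains at most $3\sqrt k$ integers. Let
$B$ consist of the $d$ most likely of them, or all of them if there are fewer. Then
$\Pr[T\in B]\ge\frac34\min\{1,d/(3\sqrt k)\}$. For $0<\delta<1$, the function
\[
f_\delta=\sum_{j\in B}(-1)^j\frac{\delta}{T-j+\delta}
\]
is a readout of degree $d$. As $\delta\to0$ it tends to $H\cdot\mathbf1[T\in B]$, so
$\rho^2(f_\delta)\to\Pr[T\in B]$. Finally, either $k=1$, or $\beta\ge\frac14\log N$ and
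$k\le8n/\log N$. Both cases give the stated bound.
\end{proof}

\section{From the law to accuracy}\label{app:acc}

We use the standard rational step function \cite{newman,brs}. For $0<\nu\le1$ and an
integer $p\ge1$, put
\[
\Phi(z)=\prod_{j=0}^{\lceil\log(1/\nu)\rceil}(z+2^{-j})^{2p},\qquad
\theta_{\nu,p}(z)=\frac{\Phi(z)}{\Phi(z)+\Phi(-z)}.
\]
The degree is $O(p\log(2/\nu))$. On all of $\R$ the denominator is positive,
$0\le\theta_{\nu,p}\le1$, and $\theta_{\nu,p}(-z)=1-\theta_{\nu,p}(z)$. For
$z\in[\nu,1]$, every ratio $|z-2^{-j}|/(z+2^{-j})$ is at most $1$, and one of them is at
most $1/3$. Therefore
\begin{equation}\label{eq:step}
\theta_{\nu,p}\ge1-9^{-p}\ \text{ on }[\nu,1],\qquad
\theta_{\nu,p}\le9^{-p}\ \text{ on }[-1,-\nu].
\end{equation}

\begin{lemma}[Signs within a range]\label{lem:sign}
Let $Z$ be a real matrix of rank at most $r$, and let $0<\nu\le1$ and
$0<\varepsilon\le\frac12$. If $\Pr[\nu\le HZ\le1]\ge\frac12+\varepsilon$, then
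\[
\log(r+1)\,\log(2/\nu)\,\log(1/\varepsilon)\;\ge\;c\,\varepsilon^2\sqrt n.
\]
\end{lemma}

\begin{proof}
Take $p=\lceil\log(1/\varepsilon)\rceil$, so that $9^{-p}\le\varepsilon/4$. Let
$f=2\theta_{\nu,p}(Z)-1$. Then $|f|\le1$ and $Hf=2\theta_{\nu,p}(HZ)-1$. By
\eqref{eq:step}, $\E[Hf]\ge\varepsilon$, so $\rho^2(f)\ge\varepsilon^2$. Apply
Theorem~\ref{thm:law}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chance}]
We first show that the stated bound holds for $\Pr[HZ\ge\nu]$ whenever
$Z(x,y)=\ip{u_x}{v_y}$ with $\norm{u_x},\norm{v_y}\le1$. Write this probability as
$\frac12+\varepsilon_0$. We may assume $\varepsilon_0>2/n$.

Let $r=\lceil8n/\nu^2\rceil$. For independent standard Gaussian vectors
$\zeta_1,\dots,\zeta_r$, put
\[
Z'(x,y)=\frac1r\sum_{i=1}^r\ip{\zeta_i}{u_x}\ip{\zeta_i}{v_y}.
\]
Each entry has mean $Z(x,y)$ and variance at most $2/r$. By Chebyshev's inequality, some
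outcome has $|Z'-Z|\le\nu/2$ outside a $1/n$ fraction of the tests. For that outcome,
$HZ'/2\in[\nu/4,1]$ with probability at least $\frac12+\varepsilon_0/2$. The rank of
$Z'$ is at most $r$, so Lemma~\ref{lem:sign} gives
$\varepsilon_0^2\sqrt n\le C\log(2n)\log^2(2n/\nu)$, as required.

The first assertion is the case $Z=G/\sep$, with $Z=0$ where $\sep=0$.

With noise, the answer to each test is distributed as the sign of $Z+\xi$, where
$\xi\sim\mathcal N(0,\nu^2)$. By linearity of expectation we may use one $\xi$ for all
tests. The events $|\xi|>n$ and $|Z+\xi|\le\nu/n$ each have probability at most $1/n$.
Outside them, a correct answer implies
\[
H\,\frac{Z+\xi}{1+|\xi|}\;\ge\;\frac{\nu}{n(n+1)}.
\]
For fixed $\xi$, the matrix $(Z+\xi)/(1+|\xi|)$ is again an inner product of vectors of
norm at most one, with one extra coordinate. Apply the first part with $\nu/(n(n+1))$ in
place of $\nu$.
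\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:late}]
\emph{Lower bound.} Put $\eta=\nu/64$ and $p=\lceil\log(J/\eta)\rceil$. For
$a_1,\dots,a_J\in[-1,1]$, define
\[
\omega_j=\prod_{l\ne j}\theta_{\eta,p}\Bigl(\frac{a_j-a_l}4+\eta\Bigr),\qquad
\widetilde{\max}(a)=\frac{\sum_j\omega_ja_j}{\sum_j\omega_j}.
\]
By \eqref{eq:step}, a maximizing index has weight at least
$(1-\eta/J)^J\ge\frac12$. An index with $a_j\le\max(a)-8\eta$ has weight at most
$\eta/J$. Hence
\[
0\le\max(a)-\widetilde{\max}(a)\le8\eta+4\eta\le\nu/4.
\]
Clearing denominators writes $\widetilde{\max}$ as a ratio of polynomials of degree
$O(J^2\log^2(2J/\nu))$, with a positive denominator.

Replace all $2k$ maxima in $S(I_x,c_y^+)-S(I_x,c_y^-)$ by $\widetilde{\max}$, and call
the result $\widetilde G$. On at least two thirds of the tests,
$H\widetilde G/2\in[\nu/4,1]$. So $f=2\theta_{\nu/4,1}(\widetilde G/2)-1$ has $|f|\le1$
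and $\E[Hf]\ge2\cdot\frac89\cdot\frac23-1=\frac5{27}$. It is a readout of degree
$O(kJ^2\log^3(2J/\nu))$ in inner products of total dimension $2kJN$. Apply
Theorem~\ref{thm:law}.

\emph{Construction.} Let $T=\sum_ix_iy_i$, computed over the integers. By Chebyshev's
inequality, some set $B\subseteq\{0,\dots,n\}$ of size $O(\sqrt n)$ contains $T$ with
probability at least $0.99$. Use the two image vectors $\pm(x,1,*,0)/\sqrt{n+1}$. For
$-1\le j\le n+1$, consider the text vector $(y,-j,0,*)/(2n+2)$. Each $*$ is chosen to
make the norm one. The maximum over the image vectors is $|T-j|/A$, where
$A=2(n+1)^{3/2}$. For integers $T,j$,
\[
|T-j-1|+|T-j+1|-2|T-j|=2\cdot\mathbf1[T=j].
\]
For even $j\in B$, give $c_y^+$ the text vectors indexed by $j-1$ and $j+1$, and give
$c_y^-$ two copies of the vector indexed by $j$. For odd $j\in B$, exchange the two
captions. Then $k=2|B|$, and the margin is $2/(kA)=\Omega(n^{-2})$ whenever $T\in B$.
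\end{proof}

\section{Proof of the loss floor}\label{app:loss}

\begin{proof}[Proof of Theorem~\ref{thm:loss}]
Write $a(x,y)=\lambda G(x,y)/2=\ip{u_x}{v_y}$ with $u_x,v_y\in\R^N$. Then
\[
\ln2-L=\E_x\Gamma(x),\qquad \Gamma(x)=\E_y[Ha-\ln\cosh a].
\]
The loss is nonnegative, so $\Gamma(x)\le\ln2$. The convex conjugate of $\ln\cosh$ on
$[-1,1]$ is $\sum_{j\ge1}\psi^{2j}/(2j(2j-1))\le\psi^2\ln2$. Thus
\begin{equation}\label{eq:fenchel}
\ln\cosh a\ge\psi a-\psi^2\ln2\qquad(|\psi|\le1).
\end{equation}
For most $x$ we will find a small $\psi(y)$ such that $H-\psi$ is almost orthogonal to
the text vectors.

\emph{Reweighting.} Put $\alpha=2^{-n/2}$ and fix $\delta>0$. For $s_y\ge0$, let
$\Sigma=\delta I+\sum_ye^{-s_y}v_yv_y^{\mathsf T}$. The function
$\ln\det\Sigma+\alpha\sum_ys_y$ tends to infinity with $\sum_ys_y$, so it attains a
minimum. Its partial derivatives are $\alpha-\tau_y$, where
$\tau_y=e^{-s_y}v_y^{\mathsf T}\Sigma^{-1}v_y$. At a minimum, $\tau_y\le\alpha$, with
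equality if $s_y>0$. Taking a trace gives $\sum_y\tau_y\le N$. Hence at most $N/\alpha$
of the weights $\omega_y=e^{-s_y/2}$ differ from $1$.

\emph{The certificate.} Define
\[
p_x=\sum_yH(x,y)\,\omega_yv_y,\qquad \beta_x^2=p_x^{\mathsf T}\Sigma^{-1}p_x,\qquad
r_x(y)=\omega_yv_y^{\mathsf T}\Sigma^{-1}p_x.
\]
The columns of $H$ are orthogonal, so $\E_x\beta_x^2=\sum_y\tau_y\le N$. Call $x$
\emph{good} if $\alpha\beta_x^2\le1$. By Markov's inequality, at most a fraction
$\alpha N$ of the rows are not good.

Fix a good $x$. Cauchy--Schwarz gives $|r_x(y)|\le\sqrt{\tau_y}\,\beta_x\le1$. Also
$\sum_yr_x(y)^2\le\beta_x^2$. Set
\[
\psi(y)=(1-\omega_y)H(x,y)+\omega_yr_x(y)\in[-1,1].
\]
Then $\sum_y\psi(y)^2\le N/\alpha+\beta_x^2$, and
\[
\sum_y\bigl(H(x,y)-\psi(y)\bigr)v_y=p_x-(\Sigma-\delta I)\Sigma^{-1}p_x
=\delta\,\Sigma^{-1}p_x.
\]
This vector has norm at most $\sqrt\delta\,\beta_x\le\sqrt{\delta/\alpha}$. By
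\eqref{eq:fenchel},
\[
\Gamma(x)\le2^{-n}\Bigl(\sqrt{\delta/\alpha}\,\norm{u_x}+(N/\alpha+\beta_x^2)\ln2\Bigr).
\]
Average over $x$, using $\Gamma\le\ln2$ on the rows that are not good, and let
$\delta\to0$. This gives
\[
\ln2-L\le\Bigl(\alpha N+\frac N{\alpha2^n}+\frac N{2^n}\Bigr)\ln2
\le3N2^{-n/2}\ln2.\qedhere
\]
\end{proof}

\end{document}
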